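# Optimal Server Placement in Hierarchical Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical over-the-air federated learning (HOTAFL) with blind transmitters is studied. Its combiner weights every mobile user (MU) by its path gain, so the limiting model depends on where the intermediary servers (ISs) stand. We ask how much of this bias the best placement and clustering can remove. For $n>3C$ random MUs in a unit square, $C$ ISs and mean link length $\alpha$, with $C^{-1/2}\ll\alpha\le1$, the smallest bias is of order
$$(C\alpha^2)^{-(M-1)/(M-3)},\qquad M=\lceil n/C\rceil .$$
The lower bound holds for every deployment. We match it at every fixed load $n/C$, except that the four loads $4,5,6,7$ require $\alpha\le C^{-2/(3M-5)}$. In particular, links of the shortest possible order leave a constant bias, however many antennas are used. The main step is a partition of random points into nearly concyclic sets with the optimal order of tolerance.

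## I. Introduction

Federated learning (FL) trains a shared model while the data stay on the devices [2]. With over-the-air (OTA) aggregation, the devices transmit together and the channel adds their updates. A multi-antenna receiver can recover the sum even when the transmitters have no channel knowledge [3].

Aygün, Kazemi, Gündüz and Duman [1] introduced HOTAFL to help MUs that are far from the parameter server (PS). Each of $C$ ISs aggregates a cluster of $M$ MUs, and a parameter $\alpha$ measures how much the links have been shortened. Short links reduce the effect of noise. However, the MUs of a cluster count equally only if they are equidistant from their IS, and more than three random points almost never lie on a circle.

Later work on hierarchical OTA FL covers wireless backhaul and inter-cluster interference [4], as well as random network geometry [5]. The closest study of bias is by Abrar and Michelusi [6]. They show that unequal path losses lead to a reweighted objective, and they design transmit pre-scalers accordingly. Xiang et al. [7] remove such bias using channel knowledge at the devices. To our knowledge, the smallest bias attainable through geometry alone has not been studied.

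In this paper, we determine its order. Sorting the MUs by distance gives a bias of order $(C\alpha^2)^{-1}$ (Lemma 1). We show that the optimal exponent is $(M-1)/(M-3)$. Reaching it is a minimum-cost perfect matching problem in a sparse random hypergraph. The results of [8], [9] treat independent edges, whereas here all edges are determined by the $n$ positions. We therefore give two constructions. The first combines Kahn's matching theorem [10] with the idea of iterative absorption [11]. The second plants concyclic clusters and transports them to an independent sample, one scale at a time.

Sections II and III describe the model and the deployment problem. Section IV contains the main results, Section V a numerical example, and Section VI the conclusions.

## II. System Model

There are $n$ MUs at independent uniform positions $x_1,\dots,x_n$ in $U=[-\frac12,\frac12]^2$. Their datasets have equal size. The goal is to find the minimizer $\theta^*\in\mathbb R^{2N}$ of
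$$F(\theta)=\frac1n\sum_{m=1}^nF_m(\theta).$$

A *deployment* consists of:

- a partition of the MUs into at most $C$ clusters $S_c$;
- an IS site $o_c\in\mathbb R^3$ for each cluster;
- PS weights $a_c\ge0$ with sum one.

Clusters may interleave, and sites may coincide or lie outside $U$. For $m\in S_c$, the link length is $d_m=|x_m-o_c|>0$ and the path gain is $\beta_m=d_m^{-p}$, where $p>0$. Put $\bar\beta_c=\sum_{m\in S_c}\beta_m$. A deployment is *balanced* if it has $C$ clusters of equal size and $a_c=1/C$, as in [1].

Global iteration $t$ starts from the PS model $\theta(t)$ and consists of $I$ local iterations. In each of them, MU $m$ takes $\tau$ stochastic gradient steps of size $\eta(t)$ from the model of its IS and transmits the model difference $\Delta_m$. The IS adds an estimate $\hat\Delta_c$ to its model. Finally, the PS averages the IS models with weights $a_c$, over error-free links.

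## III. Deployment of HOTAFL

### A. OTA Communication

Regard $\Delta_m$ as a vector in $\mathbb C^N$. Antenna $k\in[K]$ of IS $c$ receives
$$y_{c,k}=P_t\sum_{m\in S_c}h_{m,k}\circ\Delta_m+z_{c,k}.$$
The entries of $h_{m,k}$ and $z_{c,k}$ are $\mathcal{CN}(0,\beta_m\sigma_h^2)$ and $\mathcal{CN}(0,\sigma_z^2)$. They are independent and are redrawn at every transmission. The combiner of [1] is
$$\hat\Delta_c=\frac1{P_tK\sigma_h^2\bar\beta_c}\sum_{k=1}^K\Big(\sum_{m\in S_c}h_{m,k}\Big)^*\circ y_{c,k}.$$
We omit a further factor $1/M$ in [1], which only rescales the IS step. The Gaussian fourth-moment formula gives, conditionally on the model differences,
$$\mathbb E\hat\Delta_c=\sum_{m\in S_c}\frac{\beta_m}{\bar\beta_c}\Delta_m,\qquad
\mathbb E\|\hat\Delta_c-\mathbb E\hat\Delta_c\|^2=\sum_{m\in S_c}\frac{\beta_m\|\Delta_m\|^2}{K\bar\beta_c}+\frac{N\sigma_z^2}{KP_t^2\sigma_h^2\bar\beta_c}. \tag{1}$$
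Unequal path gains thus produce a systematic error. This error is omitted when the cross term is set to zero in [1, Lemma 3].

### B. The Deployment Problem

Define the weight of MU $m\in S_c$ and the *bias* of the deployment by
$$w_m=\frac{a_c\beta_m}{\bar\beta_c},\qquad b=\sum_{m=1}^n\Big|w_m-\frac1n\Big|.$$
A deployment is *admissible* if $\frac1n\sum_md_m\le\alpha$. In [1], the mean link length is divided by the mean distance to the PS, which tends to a constant for a central PS.

Let $\mathcal B$ be the infimum of $\mathbb Eb$ over all rules, possibly randomized, that see the positions and return an admissible deployment. Write
$$\lambda=\frac nC>3,\qquad M=\lceil\lambda\rceil,\qquad \kappa=\frac{M-1}{M-3},\qquad \nu=C\alpha^2 .$$
Constants in $\lesssim$, $\asymp$ and $\Omega(\cdot)$ depend only on $\lambda$ and $p$, unless stated otherwise.

## IV. Convergence Analysis

We first check that $b$ governs the limiting error. The reweighted limit is the HOTAFL counterpart of the one in [6].

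**Assumption 1.** Each $F_m$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** The stochastic gradients are conditionally unbiased with bounded variance, and $\|\nabla F_m(\theta^*)\|\le G$ for all $m$.

**Theorem 1.** *Fix a deployment and any $K,I,\tau$. Suppose that $\eta(t)\to0$, $\sum_t\eta(t)=\infty$ and $\inf_t\eta(t)P_t>0$. Then $\theta(t)$ converges in mean square to the minimizer $\theta_w$ of $F_w=\sum_mw_mF_m$. Over all losses satisfying the assumptions,*
$$\frac{Gb}{2\mu}\le\sup\|\theta_w-\theta^*\|\le\frac{Gb}{\mu}.$$

*Proof.* Condition on $\theta(t)$, and put $e=\|\theta(t)-\theta_w\|$ and $\eta=\eta(t)$. In this proof, constants may depend on everything except $t$.

By (1) and induction over the $I\tau$ steps, every intermediate model is within $O(\eta(1+e))$ of $\theta(t)$ in root mean square. Hence $\theta(t+1)-\theta(t)$ has second moment $O(\eta^2(1+e^2))$. By smoothness, its mean is $-\eta I\tau\nabla F_w(\theta(t))+O(\eta^2(1+e))$. Strong convexity gives
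$$\mathbb E\|\theta(t+1)-\theta_w\|^2\le\big(1-2\mu I\tau\eta+O(\eta^2)\big)\,\mathbb E\|\theta(t)-\theta_w\|^2+O(\eta^2),$$
which implies convergence.

For the upper bound,
$$\mu\|\theta_w-\theta^*\|\le\|\nabla F_w(\theta^*)\|=\Big\|\sum_m\big(w_m-\tfrac1n\big)\nabla F_m(\theta^*)\Big\|\le Gb.$$
For the lower bound, take a unit vector $v$ and $F_m(\theta)=\frac\mu2\|\theta-\frac G{2\mu}\operatorname{sign}(w_m-\frac1n)v\|^2$. These losses satisfy the assumptions, and $\theta_w-\theta^*=\frac{Gb}{2\mu}v$. ∎

The main result determines how small $b$ can be.

**Theorem 2.** *Fix $\lambda>3$ and $p>0$.*

*(a) For every $\alpha>0$, with probability $1-e^{-\Omega(n)}$, all admissible deployments have $b\gtrsim\min\{1,\nu^{-\kappa}\}$.*

*Moreover, there is $\nu_0$ such that the following hold whenever $\alpha\le1$ and $\nu\ge\nu_0$.*

*(b) If $\lambda$ is not an integer, then $\mathcal B\lesssim\nu^{-\kappa}$.*

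*(c) If $\lambda$ is an integer, then $\mathcal B\lesssim\nu^{-\kappa}+\alpha/C$.*

*(d) If $\lambda\ge8$ is an integer, then $\mathcal B\lesssim\nu^{-\kappa}$.*

*The upper bounds use only sites in the plane, and (c) and (d) use balanced deployments.*

*Proof of (a).* Put $\vartheta=1-(M-1)/\lambda>0$ and $d_0=4\alpha/\vartheta$. For $0<\epsilon\le\frac12$, put $T=6\epsilon d_0^2/p$. Call an $M$-set of MUs *flat* if its distances to some site are at most $d_0$ and their squares lie in an interval of length $T$.

Suppose that an admissible deployment has $b\le\vartheta\epsilon/4$. By Markov's inequality, at least $(1-\vartheta/2)n$ MUs satisfy both $d_m\le d_0$ and $|nw_m-1|\le\epsilon$. Two such MUs in one cluster obey
$$(d_m/d_{m'})^p\ge\frac{1-\epsilon}{1+\epsilon}\ge e^{-3\epsilon},$$
so any $M$ of them in one cluster form a flat set. Grouping them into $M$-sets discards at most $(M-1)C=(1-\vartheta)n$ MUs. Hence there are at least $\vartheta n/(2M)$ disjoint flat sets.

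We now count flat sets. For a flat set, there is a function $\phi(x)=|x|^2+\text{affine}$ with $|\phi|\le T/2$ at its points. Choose three of the points that span a triangle of largest area. Let $\psi(x)=|x|^2+\text{affine}$ vanish at these three.

The other points have barycentric coordinates of modulus at most one, and $\phi-\psi$ is affine. They therefore satisfy $|\psi|\le2T$. This region is an annulus or a disc of area at most $4\pi T$. The vertices of the triangle are within $2d_0$ of each other, so the expected number of flat sets is at most
$$\binom nM\binom M3(4\pi d_0^2)^2(4\pi T)^{M-3}\lesssim n\,\nu^{M-1}\epsilon^{M-3}.$$

Take $\epsilon$ to be a small constant times $\min\{1,\nu^{-\kappa}\}$, so that this expectation is at most $\vartheta n/(4M)$. Moving one MU changes the maximum number of disjoint flat sets by at most one. McDiarmid's inequality now proves (a). ∎

*Proof of (b)–(d).* Set $a_c=|S_c|/n$. Define the *spread* of a cluster as
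$$\operatorname{sp}(S_c)=\min\{1,(d_{\max}-d_{\min})/d_{\min}\}.$$
For clusters of size at most $M$,
$$b\lesssim\frac1n\sum_c\operatorname{sp}(S_c). \tag{2}$$

We use the family of circles, given by center and radius,
$$\mathcal G=\{(o,r)\in\mathbb R^2\times\mathbb R:\ 3\le|o|\le4,\ \big|r-|o|\big|\le\tfrac14\}.$$
An $M$-subset of $U$ is *$s$-round* if it lies within distance $s$ of a circle in $\mathcal G$. When served from the center, it has link lengths in $[2,5]$ and spread at most $s$. We need three lemmas.

**Lemma 1.** *Let $n=MC$ and $\nu\ge192$. Almost surely, any $q$ of the MUs, with $M\mid q$, can be served in clusters of size $M$ with total link length at most $n\alpha/2$ and total spread*
$$\lesssim\frac q{n\alpha}+\Big(\frac q{n\alpha}\Big)^2.$$

*Proof.* Assume $q>0$, and put $R=n\alpha/(12q)$ and $g=\lceil1/R\rceil$. Cover $U$ by a $g\times g$ grid of squares of side $R$, listed in snake order. Give each square a site at distance $2R$ from its center.

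List the $q$ MUs square by square, ordering those in each square by distance to its site. Cut the list into blocks of $M$. Serve each block from the site of its first square. Almost surely, no MU lies at a site.

The blocks contained in one square have total spread at most $\sqrt2\min\{1,1/R\}$. At most $g^2-1$ blocks meet several squares. The total spread is therefore $\lesssim1/R+1/R^2$.

A block that advances by $j$ squares has links of length at most $(3+j)R$, and these advances sum to at most $g^2-1$. The total length is thus at most $3Rq+4M/R\le n\alpha/2$. ∎

**Lemma 2.** *For each $M\ge4$ there is $\delta_0\in(0,1)$ with the following property. Fix $\delta>0$ and let $u$ be large. Take any set $A\subset U$ with $|A|\le\delta_0u$, and add $u$ independent uniform points. With probability $1-e^{-\Omega(u)}$, all but $\delta u$ of the $u+|A|$ points can be covered by disjoint $O(u^{-\kappa})$-round sets. The constants depend only on $M$ and $\delta$.*

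*Proof.* See Appendix B.

**Lemma 3.** *Let $M\ge8$. From $u$ independent uniform points in $U$, one can select disjoint $M$-clusters with planar sites in $\{3\le|o|\le4\}$ so that the expected total spread is $\lesssim(u+1)^{1-\kappa}$ and the expected number of unused points is $\lesssim u^{2-\kappa}$.*

*Proof.* See Appendix C.

Let $H$ be the least integer with $2^{-H}\le\alpha/60$. A *window of level $i$* is a dyadic subsquare of $U$ of side $2^{i-H}$, for $0\le i\le H$. Lemmas 2 and 3 apply to any window after rescaling, which preserves spreads.

*Part (b).* Use the windows of level zero. Their populations are binomial with mean $\bar u=n4^{-H}\asymp\nu$. Apply Lemma 2 in each window, with $A=\emptyset$ and $\delta=\frac12(\frac1\lambda-\frac1M)$.

Say that a window *fails* if its population is outside $[\bar u/2,2\bar u]$ or the conclusion of the lemma does not hold. The expected number of MUs in failed windows is at most $ne^{-\Omega(\nu)}$. So, with probability $1-e^{-\Omega(\nu)}$, at most $2\delta n$ MUs remain uncovered.

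Give each of these its own IS at distance $\alpha$. This uses at most $n/M+2\delta n=C$ ISs in all. Every link has length at most $\alpha$, and (2) gives $b\lesssim\nu^{-\kappa}$. On the exceptional event, use one IS at the center of each occupied window. This is admissible for large $\nu_0$, and always $b\le2$.

*Part (c).* Let $W=\sum_{i=0}^H4^{H-i}$. Independently assign each MU to level $i$ with probability $4^{H-i}/W$, and then to the window of that level containing it. Every window owns a binomial number of MUs, with mean $\bar u=n/W\asymp\nu$. Given the assignments, the positions are independent and uniform in their windows.

Process the levels upward. In each window, apply Lemma 2 with $\delta=\delta_0/16$ to its own MUs and the set $A$ passed up by its four children. Failure is defined as before. A successful window passes its at most $\delta_0\bar u/8$ uncovered MUs to its parent. A failed window sets aside its own and its received MUs, and passes up none.

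Thus $|A|\le\delta_0\bar u/2$ always. Given the assignments, $A$ is independent of the window's own positions, so the lemma applies. The uncovered MUs of the top window are also set aside.

The clusters formed so far have spread $\lesssim\nu^{-\kappa}$. A window serves at most $3\bar u$ MUs, so their total link length is at most
$$\sum_{i=0}^H4^{H-i}\cdot3\bar u\cdot5\cdot2^{i-H}\le30n2^{-H}\le n\alpha/2.$$

The number $q$ set aside is a multiple of $M$. It satisfies $q\le\bar u+q'$, where $q'\le n$ and $\mathbb Eq'\le ne^{-\Omega(\nu)}$. Serve these MUs by Lemma 1. Since $\bar u\le n\alpha^2$, their expected contribution to (2) is
$$\lesssim\frac1n\big(\alpha+\alpha^{-2}e^{-\Omega(\nu)}\big)\lesssim\frac\alpha C+\nu^{-\kappa}.$$

*Part (d).* Apply Lemma 3 in each window of level zero. The population $u$ is binomial with mean $\bar u\asymp\nu$, and $\mathbb E(u+1)^{-1}\le1/\bar u$. Since $1<\kappa<2$, Jensen's inequality gives
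$$\mathbb E(u+1)^{1-\kappa}\le\bar u^{1-\kappa},\qquad \mathbb Eu^{2-\kappa}\le\bar u^{2-\kappa}.$$
The selected clusters therefore contribute $\lesssim\nu^{-\kappa}$ to the mean of (2), and their links are shorter than $\alpha/2$.

The number $q\le n$ of unused MUs is a multiple of $M$, and $\mathbb Eq\lesssim n\nu^{1-\kappa}$. By Lemma 1, their expected contribution is $\lesssim\mathbb Eq/(n^2\alpha^2)\lesssim\nu^{-\kappa}$. ∎

**Corollary 1.** *Let $\alpha\le1$ and $\nu\ge\nu_0$. If $\lambda\in\{4,5,6,7\}$, assume also that $\alpha\le C^{-2/(3M-5)}$. Then*
$$\inf_{\text{rules}}\ \mathbb E\sup_{\text{losses}}\|\theta_w-\theta^*\|\asymp\frac G\mu\,(C\alpha^2)^{-\frac{M-1}{M-3}}.$$

*Proof.* The additional condition is equivalent to $\alpha/C\le\nu^{-\kappa}$. Combine Theorems 1 and 2. ∎

**Remark 1.** When the network grows with $\nu$ fixed, the additional condition eventually holds, so the law applies at every load. If $\alpha=O(C^{-1/2})$, as with compact cells, Theorem 2(a) gives a constant bias for any $C$, $K$, $I$ and $\tau$.

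**Remark 2.** Inter-cluster interference with independent zero-mean fading, as in [4], only adds $O(\sum_m\|\Delta_m\|^2)$ to the variance in (1). Both theorems therefore remain valid with it. They do depend on the common power factor and the sum-channel combiner of [1]. Per-user power control or per-user combining weights can remove the bias.

## V. Numerical Results

The experiments in [1] use $M=5$, $p=4$ and link lengths between $0.5$ and $1$. Five equally spaced lengths in this interval give the weights
$$0.563,\quad0.231,\quad0.111,\quad0.060,\quad0.035$$
within a cluster. If every cluster has these lengths, then $b\approx0.79$.

By Corollary 1, reducing the bias to $\epsilon$ requires links longer than $C^{-1/2}$ by a factor of order $\epsilon^{-1/(2\kappa)}$:

| $M$ | 4 | 5 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | $3$ | $2$ | $5/3$ | $7/5$ | $1$ |
| Factor | $\epsilon^{-1/6}$ | $\epsilon^{-1/4}$ | $\epsilon^{-3/10}$ | $\epsilon^{-5/14}$ | $\epsilon^{-1/2}$ |

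These values are evaluations of the formulas, not training experiments. The constants in Theorem 2, including $\nu_0$, have not been optimized.

## VI. Conclusions

We have determined the trade-off between link length and limiting error in HOTAFL. The bias can be made to decay as $(C\alpha^2)^{-(M-1)/(M-3)}$ by forming nearly concyclic clusters. Elevated sites, unequal cluster sizes and PS reweighting cannot improve this order. We have not matched the lower bound when $n/C\in\{4,5,6,7\}$ and $\alpha\gg C^{-2/(3M-5)}$.

## Appendix A: Random Circles

Let $\varphi$ be a probability density on $U$ with $\frac12\le\varphi\le2$. For $x\in U$, put
$$O(x)=\{o:(o,|x-o|)\in\mathcal G\}.$$
This set contains all points of the ring $3\le|o|\le4$ within $\frac18$ of the perpendicular bisector of $0$ and $x$, and the whole ring if $x=0$. Its area $|O(x)|$ is therefore $\asymp1$.

Draw $X\sim\varphi$, draw $o$ uniformly from $O(X)$, and put $\gamma=(o,|X-o|)$. Polar coordinates about $o$ show that $\gamma$ has a bounded density on $\mathcal G$. They also show that the conditional law $\rho_\gamma$ of $X$ has arc-length density proportional to $\varphi(x)/|O(x)|$ on $\gamma\cap U$. This density is bounded, because every circle of $\mathcal G$ has length at least $\frac12$ in $U$.

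For dyadic $s\le\frac12$, divide $U$ into squares of side $s$, called *$s$-cells*. Spread the mass that $\rho_\gamma$ gives to each cell uniformly over that cell, and call the resulting density $\rho_\gamma^s$. A circle has length at most $4s$ in a cell. Hence
$$\rho_\gamma^s(x)\lesssim s^{-1}\,\mathbf 1\{\operatorname{dist}(x,\gamma)\le2s\}. \tag{3}$$
If $\varphi$ is constant on $s$-cells, then $\mathbb E_\gamma\rho_\gamma^s=\varphi$.

Call points *$\zeta$-separated* if their $s$-cells are at mutual distance at least $\zeta$. For $s$ small in terms of $\zeta$, the following hold.

**(G1)** A sample from $\rho_\gamma^s$ fails to be $\zeta$-separated from a given point with probability $\lesssim\zeta$.

**(G2)** If two circles of $\mathcal G$ pass within $2s$ of the same three $\zeta$-separated points, then $|o-o'|+|r-r'|\le c_\zeta s$, for a constant $c_\zeta\ge2$.

Property (G1) follows from the bounded arc-length density. For (G2), project the three points onto the first circle. The circumradius formula shows that the projected triangle, and hence the original one, has area $\gtrsim\zeta^3$. The difference of $|x-o|^2-r^2$ and $|x-o'|^2-r'^2$ is affine and is $O(s)$ at the vertices. Its coefficients are therefore $O_\zeta(s)$, which gives (G2).

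## Appendix B: Proof of Lemma 2

We use the following theorem of Kahn [10]. For every $M$ and $\delta'>0$, there is $\varepsilon>0$ with this property. If nonnegative edge weights of an $M$-uniform hypergraph put total weight at most $1$ on every vertex and at most $\varepsilon$ on every pair of vertices, then there is a matching of size at least $1-\delta'$ times the total weight.

Let $s$ be the dyadic number in $[\Lambda u^{-\kappa},2\Lambda u^{-\kappa})$, where $\Lambda$ is chosen below. For large $u$, we have $us\le1$. By (G1), fix $\zeta_0=\zeta_0(M)$ so that any given point and $M-1$ independent samples from any $\rho_\gamma^s$ are $\zeta_0$-separated with probability at least $\frac12$.

First remove a maximal family of disjoint $c_{\zeta_0}s$-round sets from $A$. We may then assume that $A$ contains no such set. Call the $u$ random points $X_i$ *fresh*. For a symmetric function $f$, write $f_j$ for its marginal in $j$ variables.

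*Edges through $A$.* For $v\in A$, draw $o$ uniformly from $O(v)$ and put $\gamma=(o,|v-o|)$. Draw $M-1$ points from $\rho_\gamma^s$, defined with $\varphi=1$, conditioned on being $\zeta_0$-separated from each other and from $v$. Let $f^v$ be their joint density, averaged over $\gamma$. It is constant on products of cells.

By (3) and (G2), applied to $v$ and two other points,
$$f_j^v\lesssim s^{2-j}\quad(j\ge2),\qquad f_1^v\lesssim1. \tag{4}$$
Given three points, at most $M-1$ elements $v$ have $f_3^v>0$ there. Otherwise, (G2) would give a $c_{\zeta_0}s$-round subset of $A$. Consequently,
$$\sum_{v\in A}f_j^v\lesssim s^{2-j}\quad(j\ge3). \tag{5}$$

For each $(M-1)$-set $e$ of fresh points, give $\{v\}\cup e$ the weight $f^v(X_e)/\binom u{M-1}$. The expected weight on $v$ is one. Given $X_i=x$, the expected weight on $X_i$ is
$$\ell(x)=\frac{M-1}u\sum_{v\in A}f_1^v(x).$$
By (4), we can fix $\delta_0(M)$ so that $\ell\le\frac12$. Put $\bar\ell=\int\ell=(M-1)|A|/u$.

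*Fresh edges.* Apply Appendix A with $\varphi=(1-\ell)/(1-\bar\ell)$. For a small $\zeta$, define
$$f(x_1,\dots,x_M)=\mathbf 1\{\zeta\text{-separated}\}\ \mathbb E_\gamma\prod_{i=1}^M\rho_\gamma^s(x_i).$$
Then $f_1\le\varphi$ and $\int f\ge1-O(\zeta)$. By (3) and (G2),
$$f_j\lesssim_\zeta s^{3-j}\quad(j\ge3),\qquad f_2\lesssim_\zeta1. \tag{6}$$
Give each fresh $M$-set $e$ the weight $(1-\bar\ell)f(X_e)/\binom{u-1}{M-1}$.

Every edge of positive weight is $2s$-round. Given its own position, each vertex has expected weight at most one. The expected total weight is at least $(u+|A|)/M-O(\zeta u)$.

*Fluctuations.* Let $\Xi$ be the expected sum of the products of weights over ordered pairs of edges of the same kind that share at least two vertices. Equal edges are included. There are three contributions.

- Fresh edges sharing $j\ge2$ points contribute $\lesssim u^{2-j}\sup f_j$.
- Edges sharing an element of $A$ and exactly one fresh point contribute $\lesssim|A|/u$.
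- Edges through $A$ sharing $j\ge2$ fresh points contribute $\lesssim u^{-j}\int(\sum_vf_j^v)^2\le u^{1-j}\sup\sum_vf_j^v$.

Using (4)–(6) and $us\le1$, we obtain
$$\Xi\lesssim_\zeta1+u^{2-M}s^{3-M}\le1+u\Lambda^{3-M}.$$

Edges that meet in only one vertex have independent weights, given the position of that vertex. Hence the expected conditional variances of the vertex weights sum to $O(\Xi)$. The expected squares of the pair weights also sum to $O(\Xi)$.

Decrease edge weights until every vertex has weight at most $1$ and every pair has weight at most $\varepsilon$. The loss is at most the sum of the original excesses. Its expectation is $\lesssim\sqrt{u\Xi}+\Xi/\varepsilon$.

Choose $\delta'$ and $\zeta$ small in terms of $\delta$, then $\Lambda$ large, and then $u$ large. Kahn's theorem shows that a maximum family of disjoint $2s$-round sets leaves at most $\delta u/2$ points uncovered in expectation. Moving one fresh point changes the uncovered count by at most $M$. McDiarmid's inequality completes the proof. ∎

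## Appendix C: Proof of Lemma 3

If $u<2M$, select no clusters. Otherwise, discard fewer than $M$ points, so that $u=MJ$ with $J\ge2$. Take $\varphi=1$ in Appendix A.

Let $Q$ be the uniform law on $U^u$. Define a planted law $Q_s$ as follows: draw $J$ independent circles, draw $M$ independent points from each $\rho_\gamma^s$, and permute all $u$ points uniformly. We bound the relative entropy $\mathrm{KL}(Q_s\|Q)$ and then couple the two laws.

The first lemma is a moment form of the annulus intersection estimate in [12].

**Lemma 4.** *Put $k(\gamma,\gamma')=\int\rho_\gamma^s\rho_{\gamma'}^s$. Uniformly in $\gamma'\in\mathcal G$,*
$$\mathbb E_\gamma k=1,\qquad\mathbb E_\gamma k^2\lesssim\ln(1/s),\qquad\mathbb E_\gamma k^M\lesssim s^{3-M}.$$

*Proof.* The identity follows from $\mathbb E_\gamma\rho_\gamma^s=1$. For $|t-r'|\le2s$, let $m_t$ be the angular measure of the part of the circle $(o',t)$ within $2s$ of $\gamma$. By (3), polar coordinates and Jensen's inequality,
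$$\mathbb Ek^j\lesssim s^{-j}\sup_t\mathbb Em_t^j.$$

Put $d=|o-o'|$. If $d<6s$, then $m_t>0$ requires $|r-t|\le8s$. Such circles have probability $\lesssim s^3$.

If $d\ge6s$, put $h=6s/d$ and $y=(t^2+d^2-r^2)/(2td)$. By the law of cosines, the relevant angles $\phi$ satisfy $|\cos\phi-y|\le h$. Thus $m_t=0$ for $|y|>2$, and otherwise
$$m_t\lesssim h\big(h+\big|1-|y|\big|\big)^{-1/2}.$$
The density of $(o,r)$ is bounded, and $|\partial r/\partial y|\lesssim d$. Therefore,
$$\mathbb Em_t^j\lesssim s^3+\int_{6s}^8d^2h^j\int_{-2}^2\big(h+\big|1-|y|\big|\big)^{-j/2}\,\mathrm dy\,\mathrm dd .$$
For $j=2$, this is $\lesssim s^2\ln(1/s)$. For $j=M>4$, the inner integral is $\lesssim h^{1-M/2}$, and the whole expression is $\lesssim s^3$. ∎

The next lemma uses Radhakrishnan's random-order entropy argument [13], in the weighted form found in [14].

**Lemma 5.** *Let $B$ be a nonnegative $u\times u$ matrix, $u\ge2$, with row means $\bar B_j>0$. Put $P_{ji}=B_{ji}/(u\bar B_j)$. Then*
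$$\frac{\operatorname{per}B}{u!}\le\prod_{j=1}^u\bar B_j\exp\Big(\min\Big\{1,\ 60\ln u\sum_iP_{ji}^2\Big\}\Big).$$

*Proof.* Assume $\operatorname{per}P>0$. Draw a permutation $\sigma$ with probability proportional to $\prod_jP_{j\sigma(j)}$, and put $\pi_{ji}=\Pr(\sigma(j)=i)$. With $\mathrm H$ denoting entropy,
$$\ln\operatorname{per}P=\mathrm H(\sigma)+\sum_{j,i}\pi_{ji}\ln P_{ji}.$$

Reveal the rows in decreasing order of independent uniform labels $t_j\in[0,1]$. Bound the conditional entropy of $\sigma(j)$ by its cross-entropy against $\pi_j$, restricted to the unused columns and normalized. Given $\sigma$ and $t_j$, the mean $\pi_j$-mass of these columns is $y+t_j(1-y)$, where $y=\pi_{j\sigma(j)}$. Also,
$$\int_0^1\ln\big(y+t(1-y)\big)\,\mathrm dt=g(y)-1,\qquad g(y)=\frac{y\ln(1/y)}{1-y}\le1.$$
Jensen's inequality yields $\ln\operatorname{per}P\le-u+\sum_j\Phi_j$, where
$$\Phi_j=\sum_i\Big[\pi_{ji}\,g(\pi_{ji})-\Big(\pi_{ji}\ln\frac{\pi_{ji}}{P_{ji}}-\pi_{ji}+P_{ji}\Big)\Big].$$

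The subtracted expression is nonnegative, so $\Phi_j\le1$. Summands with $\pi_{ji}\ge e^2P_{ji}$ are nonpositive. For the others, use $g(y)\le y\ln(e/y)\le y\ln u+1/u$. Since $\sum_iP_{ji}^2\ge1/u$, we get
$$\Phi_j\le e^4\ln u\sum_iP_{ji}^2+\frac1u\le60\ln u\sum_iP_{ji}^2.$$
The inequality $u!\ge(u/e)^u$ finishes the proof. ∎

Han and Niles-Weed [15] use permanents to compare permutation mixtures with product laws. We need a bound for random components that are nearly singular.

**Lemma 6.** *For dyadic $s\in[J^{-2}/2,\ 1/2]$,*
$$\mathrm{KL}(Q_s\|Q)\lesssim\ln^2J+s^{3-M}J^{2-M}.$$

*Proof.* The density of $Q_s$ is
$$Z(x)=\mathbb E_{\gamma'_1,\dots,\gamma'_J}\frac1{u!}\sum_\sigma\prod_{j=1}^u\rho^s_{\gamma'_{\lceil j/M\rceil}}(x_{\sigma(j)}).$$
Since $Z$ is symmetric, we may compute $\mathbb E_{Q_s}Z$ by drawing $X_i$ from $\rho^s_{\gamma_{\lceil i/M\rceil}}$, for independent circles $\gamma_1,\dots,\gamma_J$. This gives
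$$\mathbb E_{Q_s}Z=\mathbb E\,\frac{\operatorname{per}B}{u!},\qquad B_{ji}=k(\gamma_{\lceil i/M\rceil},\gamma'_{\lceil j/M\rceil}).$$
The same identity holds conditionally on $\Gamma=(\gamma_1,\dots,\gamma_J)$, and we use it in that form.

For one further circle $\gamma'$, put
$$\bar k=\frac1J\sum_{i=1}^Jk(\gamma_i,\gamma'),\qquad V=\frac1{J^2}\sum_{i=1}^Jk(\gamma_i,\gamma')^2,$$
$$\Psi=\bar k^M\exp\big(M\min\{1,\ 60V\ln u/\bar k^2\}\big),$$
with $\Psi=0$ if $\bar k=0$. Lemma 5 and the independence of the $\gamma'_j$ give $\mathbb E[Z(X)\mid\Gamma]\le(\mathbb E_{\gamma'}\Psi)^J$. Two applications of Jensen's inequality yield
$$\mathrm{KL}(Q_s\|Q)=\mathbb E\ln Z(X)\le J\,\mathbb E_\Gamma\ln\mathbb E_{\gamma'}\Psi\le J\ln\mathbb E\Psi. \tag{7}$$

If $\bar k\le2$, use $e^{My}\le1+e^My$ on $[0,1]$ and expand $\bar k^M$ about one. If $\bar k>2$, use $\Psi\le(2e)^M(\bar k-1)^M$. In both cases,
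$$\Psi\le1+M(\bar k-1)+O\big((\bar k-1)^2+|\bar k-1|^M+V\ln u\big).$$

Given $\gamma'$, the variables $k(\gamma_i,\gamma')$ are independent with mean one. The linear term therefore has mean zero. By Lemma 4, both $\mathbb E(\bar k-1)^2$ and $\mathbb EV$ are $\lesssim(\ln J)/J$. Rosenthal's inequality and Lemma 4 give
$$\mathbb E|\bar k-1|^M\lesssim s^{3-M}J^{1-M}+\big((\ln J)/J\big)^{M/2}.$$
Substituting in (7) proves the lemma. ∎

It remains to couple the laws. Marton's inequality [16] states that a law $R'$ on $u$ coordinates and a product law $R$ can be coupled so that the expected number of unequal coordinates is at most $\sqrt{u\,\mathrm{KL}(R'\|R)}$. We apply it across dyadic scales, in the spirit of [17].

Under $Q_s$ and $Q_{2s}$, the list of $2s$-cells containing the points has the same law. Given this list, both $Q_{2s}$ and $Q$ are the product of the uniform laws on those cells. Apply Marton's inequality conditionally on the list, followed by Jensen's inequality and the chain rule. This couples $Q_s$ and $Q_{2s}$ so that at most $\sqrt{u\,\mathrm{KL}(Q_s\|Q)}$ points move in expectation. Each moves by at most $3s$.

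Let $s_0$ and $s_1$ be the largest dyadic numbers not exceeding $J^{-\kappa}$ and $J^{-1}$, respectively. Compose the couplings from $Q_{s_0}$ to $Q_{s_1}$, retaining the planted clusters and circles of the first sample. By Lemma 6, the expected total displacement is
$$\lesssim\sum_{\substack{s_0\le s<s_1\\ s\text{ dyadic}}}s\Big(\sqrt J\ln J+(sJ)^{(3-M)/2}\Big)\lesssim J^{-1/2}\ln J+Js_0\lesssim J^{1-\kappa}.$$
Here the second series is dominated by its first term because $M>5$. The last step uses $\kappa\le7/5$.

Finally, couple $Q_{s_1}$ directly to $Q$. By Lemma 6, the expected number of changed points is $\lesssim\sqrt J\ln J\lesssim J^{2-\kappa}$. Discard every planted cluster containing such a point, and serve each remaining cluster from the center of its circle.

The final points are independent and uniform. Each retained point is within $2s_0$, plus its displacement, of its circle. The expected total spread is therefore $\lesssim Js_0+J^{1-\kappa}\lesssim J^{1-\kappa}$. Sampling the coupling conditionally on the observed points gives the required selection rule. ∎
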